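# ON THE SETS WHICH CAN BE DESCRIBED BY A REGULAR EQUALITY-TYPE QUASIDIFFERENTIABLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Necessary conditions for a minimum under a quasidifferentiable constraint $h(x)=0$ depend on a regularity condition: the derivative of $h$ must vanish only in feasible directions. We ask for which closed subsets of $E_n$ regularity can be attained by a suitable choice of the locally Lipschitzian quasidifferentiable function $h$. An extension theorem of Whitney's type is proved, which characterizes the families of directional derivatives that a Lipschitzian function can have on a closed set. It gives a necessary and sufficient condition, in terms of such families, for regularity to be attainable at every point. In the plane we obtain a criterion involving only cones of feasible directions. For every $n$ and every finite measure we find the smallest linearizing cone attainable almost everywhere. In particular, regularity can always be attained outside a set of $(n-1)$-dimensional measure zero, and for $n\ge2$ this dimension cannot be lowered.

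**Key words:** Quasidifferentiable Constraints, Regularity Conditions, Cone of Feasible Directions, Extension Theorems.

## 1. Introduction

Polyakova [12] obtained necessary conditions for a minimum on a set $\{h=0\}$ under a regularity condition on the quasidifferentiable function $h$. That paper and its successors (see Dolgopolik [4] and the references there) look for qualifications which can be checked for a given $h$. However, one feasible set can be described by many functions. Our aim is to decide when a failure of regularity is due to the function chosen and when it is due to the set itself.

The main tool is an extension theorem for directional derivatives (Section 2). For linear derivatives, results of this kind are due to Whitney [14], to Aversa, Laczkovich and Preiss [2], and to Koc and Kolář [7]. Nonlinear derivatives have to satisfy an additional condition, which to our knowledge is new. A criterion for regularity to be attainable everywhere follows in Section 3. Geometric conditions are given in Section 4, and in the plane they are necessary and sufficient. For $n\ge3$ we do not obtain a criterion of this kind in terms of cones alone. The corresponding almost-everywhere problem is solved explicitly for all $n$ in Section 5.

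Let $h$ be locally Lipschitzian on the Euclidean space $E_n$, and let $h_x(g)$ denote its derivative at $x$ in direction $g$. If this derivative exists for all $g$, then

$$h(x+g)=h(x)+h_x(g)+o(|g|).\tag{1}$$

The function is quasidifferentiable at $x$ if $h_x$ is a difference of two sublinear functions, that is,

$$h_x(g)=\max_{v\in\underline\partial h(x)}(v,g)+\min_{w\in\overline\partial h(x)}(w,g)$$

for a pair of convex compact sets, called a quasidifferential.

For a closed set $A$ let $d_A$ be its distance function. The cone of feasible directions $\Gamma_A(x)$ at $x\in A$ consists of all limits of $(x_i-x)/t_i$ with $x_i\in A$, $t_i\to+0$. By compactness,

$$\operatorname{dist}(z-x,\Gamma_A(x))=o(|z-x|)\quad\text{as }z\to x,\ z\in A.\tag{2}$$

Throughout, $\Omega\subset E_n$ is a non-empty closed set and $\Gamma(x)=\Gamma_\Omega(x)$.

A *description* of $\Omega$ is a locally Lipschitzian function $h$, quasidifferentiable on $E_n$, with $\Omega=\{h=0\}$. If directional differentiability is required in place of quasidifferentiability, we speak of a *weak description*. For $x\in\Omega$ the linearizing cone

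$$\gamma_0(x)=\{g\mid h_x(g)=0\}$$

contains $\Gamma(x)$. Following [12], we call $h$ *regular at $x$* if $\gamma_0(x)=\Gamma(x)$. We call it *regular* if this holds at every $x\in\Omega$.

Finite systems $h_i=0$, $q_j\le0$ are included, since $h=\max\{0,|h_i|,q_j\}$ has the same linearizing cone as the system. Also, $h$ may be replaced by $\lambda|h|$, with $\lambda$ smooth and positive, without changing $\gamma_0$. Choosing $\lambda$ by a partition of unity, we can and shall assume that any given (weak) description is non-negative and has Lipschitz constant 1.

**Example 1.** The description $(\max\{0,|x|-1\})^2$ of $[-1,1]$ is not regular [12, Example 2], but the distance function is a regular description. The same repair works whenever $d_\Omega$ is a difference of convex functions; such sets are studied in [10, 11]. It does not work for the middle-thirds Cantor set, whose distance function has no right derivative at 0. Nevertheless, by Theorem 7 below, this set too has a regular description.

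## 2. Functions with prescribed quasidifferentials

We first record a standard smoothing device.

**Lemma 1.** *Let $u$ be Lipschitzian on $E_n$ and let $A$ be non-empty and closed. There is a Lipschitzian function $\tilde u$ which equals $u$ on $A$, and which outside $A$ is infinitely differentiable and satisfies $u<\tilde u\le u+d_A^2$. In particular, $u$ and $\tilde u$ have the same directional derivatives at points of $A$.*

**Proof.** Let $L$ be a Lipschitz constant of $u$. Take a locally finite smooth partition of unity $\theta_1,\theta_2,\dots$ on $E_n\setminus A$ with compact supports. Mollifying $u$ and adding a small constant, we get smooth functions $u_i$ with $|\nabla u_i|\le L$ such that, on the support of $\theta_i$,

$$0<u_i-u\le d_A^2,\qquad (u_i-u)|\nabla\theta_i|\le2^{-i}.$$

Put $\tilde u=\sum\theta_iu_i$ outside $A$ and $\tilde u=u$ on $A$. This function is continuous, and outside $A$ its gradient $\sum\theta_i\nabla u_i+\sum(u_i-u)\nabla\theta_i$ has norm at most $L+1$. Splitting a segment at its first and last points in $A$ shows that $\tilde u$ is Lipschitzian. ∎

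Let $\mathcal P_L$ be the set of positively homogeneous functions on $E_n$ with Lipschitz constant $L$. It is compact in the norm $\|H\|=\max_{|g|=1}|H(g)|$.

A family $H_x\in\mathcal P_L$, $x\in\Omega$, will be called *compatible* if, for every $\varepsilon>0$, the set $\Omega$ is a union of countably many closed sets $F$ such that

$$|H_y(v+g)-H_y(v)-H_x(g)|\le\varepsilon|g|\qquad\forall\,x,y\in F,\ v\in\Gamma_F(y),\ g\in E_n.\tag{3}$$

If the $H_x$ are linear, this says only that $x\mapsto H_x$ is of the first Baire class, which is the condition of [2].

**Theorem 1.** *Let $\varphi$ be a Lipschitzian function on $\Omega$ and let $H_x\in\mathcal P_L$, $x\in\Omega$. There exists a Lipschitzian function $h$ on $E_n$ with $h(x)=\varphi(x)$ and $h_x=H_x$ for all $x\in\Omega$ if and only if the family $H_x$ is compatible and, for each $y\in\Omega$,*

$$\varphi(x)=\varphi(y)+H_y(x-y)+o(|x-y|)\quad\text{as }x\to y,\ x\in\Omega.\tag{4}$$

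*The function $h$ can be taken to be infinitely differentiable outside $\Omega$. It is then quasidifferentiable on $E_n$ if each $H_x$ is a difference of sublinear functions.*

**Proof.** *Necessity.* Relation (4) follows from (1). Fix $\varepsilon>0$ and a finite $\varepsilon/4$-net in $\mathcal P_L$. For $K$ in this net and a positive integer $k$ put

$$F=\Big\{x\in\Omega\ \Big|\ |h(x+g)-h(x)-K(g)|\le\tfrac\varepsilon2|g|\ \text{ for }|g|\le\tfrac1k\Big\}.$$

These sets are closed, and by (1) they cover $\Omega$. For $x\in F$ we have $\|H_x-K\|\le\varepsilon/2$.

Let $y\in F$ and $v\in\Gamma_F(y)$. Choose $v_i\to v$ and $t_i\to+0$ with $y+t_iv_i\in F$. For large $i$,

$$|h(y+t_iv_i+t_ig)-h(y+t_iv_i)-t_iK(g)|\le\tfrac\varepsilon2t_i|g|.$$

Dividing by $t_i$ and passing to the limit gives $|H_y(v+g)-H_y(v)-K(g)|\le\varepsilon|g|/2$. This proves (3).

*Sufficiency.* After scaling, $\varphi$ and all $H_x$ have Lipschitz constant 1. Put

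$$T_x(z)=\varphi(x)+H_x(z-x),\qquad\varepsilon_k=2^{-k}\quad(k\ge0).$$

We shall give each $T_x$ an error bound of order $o(|z-x|)$ in such a way that any two of these functions agree within their errors. The choice of radii below develops the device used in [8] for functions of the first Baire class.

For $l\ge1$ let $F_{l1},F_{l2},\dots$ be a covering of $\Omega$ satisfying (3) with $\varepsilon=\varepsilon_l$. Let $i_l(y)$ be the least $i$ with $y\in F_{li}$, and denote the corresponding set by $F_l(y)$. Let $\rho_l(y)\in(0,1]$ be the smaller of 1 and the distance from $y$ to $\bigcup_{i<i_l(y)}F_{li}$.

By (2) and (4) we can choose radii $+\infty=r_0(y)>r_1(y)>r_2(y)>\dots>0$ such that, for $k\ge1$ and $1\le l\le k$:

- (i) $r_k(y)\le\varepsilon_k$ and $2r_k(y)\le\rho_l(y)^2$;
- (ii) $|\varphi(x)-T_y(x)|\le\varepsilon_k|x-y|$ if $x\in\Omega$ and $|x-y|<2r_k(y)$;
- (iii) $\operatorname{dist}(x-y,\Gamma_{F_l(y)}(y))\le\varepsilon_k|x-y|$ if $x\in F_l(y)$ and $|x-y|<2r_k(y)$.

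Let $x,y\in\Omega$, $z\in E_n$ and $j,k\ge0$ satisfy $a=|z-x|<r_j(x)$ and $b=|z-y|<r_k(y)$. We claim that

$$|T_x(z)-T_y(z)|\le10(\varepsilon_ja+\varepsilon_kb).\tag{5}$$

By symmetry assume $a\le b$, so that $|x-y|\le2b$. Write $T_x(z)-T_y(z)=A+B$, where

$$A=\varphi(x)-T_y(x),\qquad B=H_x(z-x)-H_y(z-y)+H_y(x-y).$$

Then $|A|\le4\varepsilon_kb$, by (ii) if $k\ge1$ and by the Lipschitz bounds if $k=0$. The Lipschitz bounds also give $|B|\le2a$. Put $l=\min\{j,k\}$. Since $\varepsilon_la\le\varepsilon_ja+\varepsilon_kb$, it is enough to show that

$$|B|\le2\varepsilon_la+4\varepsilon_kb.$$

This is clear for $l=0$. If $l\ge1$, then (i) gives $|x-y|<\rho_l(y)$, and hence $i_l(x)\ge i_l(y)$. There are two cases.

If $i_l(x)>i_l(y)$, then $\rho_l(x)\le|x-y|\le2b$. By (i), $a\le\rho_l(x)^2/2\le2b^2\le2\varepsilon_kb$, so $|B|\le4\varepsilon_kb$.

If $i_l(x)=i_l(y)$, then $x$ and $y$ both lie in $F=F_l(y)$. By (iii) there is a $v\in\Gamma_F(y)$ with $|x-y-v|\le2\varepsilon_kb$. Applying (3) with $g=z-x$ we get $|B|\le\varepsilon_la+4\varepsilon_kb$. This proves (5).

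For $t>0$ put $e_x(t)=\varepsilon_k$, where $k$ is the largest index with $t<r_k(x)$. The function $e_x$ is non-decreasing, is at most 1, and tends to 0 as $t\to+0$. Therefore

$$\omega_x(t)=10\int_0^{2t}e_x(s)\,ds$$

has Lipschitz constant 20, is $o(t)$, and is at least $10\,t\,e_x(t)$. By (5),

$$|T_x(z)-T_y(z)|\le\omega_x(|z-x|)+\omega_y(|z-y|)\qquad\forall\,x,y\in\Omega,\ z\in E_n.$$

As in McShane's construction [9], define

$$h(z)=\inf_{x\in\Omega}\,[\,T_x(z)+\omega_x(|z-x|)\,].$$

Then $|h(z)-T_y(z)|\le\omega_y(|z-y|)$ for all $y\in\Omega$ and all $z$. Thus $h$ is finite, $h(y)=\varphi(y)$ and $h_y=H_y$. It has Lipschitz constant 21, since every function under the infimum does. Lemma 1 makes it smooth outside $\Omega$. ∎

**Example 2.** Let $\Omega=E_1\times\{0\}$, $\varphi=0$ and $H_x(g)=\min\{|g^{(1)}|,|g^{(2)}|\}$. This family is constant and satisfies (4). In any countable covering some $F$ has a non-isolated point $y$, and $\Gamma_F(y)$ contains one of $v=(\pm1,0)$. For $g=(0,1)$ the left-hand side of (3) equals 1. Thus, in contrast with the linear case, even continuity of the family does not guarantee an extension.

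## 3. Conditions for a regular description to exist

**Theorem 2.** *The set $\Omega$ has a regular description if and only if there is a compatible family $H_x\in\mathcal P_1$, $x\in\Omega$, of differences of sublinear functions such that*

$$\{g\mid H_x(g)=0\}=\Gamma(x)\qquad\forall\,x\in\Omega.$$

**Proof.** If $h$ is a regular description, the family $h_x$ is compatible by Theorem 1. Conversely, given such a family, (2) shows that (4) holds with $\varphi=0$. Let $u$ be the function provided by Theorem 1, and apply Lemma 1 to $|u|$ with $A=\Omega$. The resulting function is smooth and positive outside $\Omega$, vanishes on $\Omega$, and has derivative $|H_x|$ at $x\in\Omega$. It is a regular description. ∎

The next two lemmas allow descriptions to be assembled from simple pieces.

**Lemma 2.** *Let $u_1,u_2,\dots$ be non-negative Lipschitzian functions which vanish on $\Omega$ and are directionally differentiable at all its points. Then $\Omega$ has a weak description with*

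$$\gamma_0(x)=\{g\mid(u_i)_x(g)=0\ \ \forall i\}.$$

*If each $u_i$ has quasidifferentials which are bounded uniformly over $x\in\Omega$, a description with these cones exists.*

**Proof.** Let $L_i>0$ bound the Lipschitz constant of $u_i$ and, in the second case, its quasidifferentials. The function $u=\sum2^{-i}u_i/L_i$ is Lipschitzian. By dominated convergence it can be differentiated term by term at points of $\Omega$. In the second case $u_x$ is a difference of two convergent series of sublinear functions. Now apply Lemma 1. ∎

For $c\in E_m$ with $|c|>1$ put

$$W_c(w)=\max\{(c,w),|w|\}-|w|,\qquad S_c=\{w\mid|w|=1,\ (c,w)\ge1\}.$$

The function $W_c$ is positive on an open circular cone and zero elsewhere. If $w_0$ lies outside a closed cone $K\ni0$, there is a rational $c$ such that

$$W_c(w_0)>0,\qquad S_c\cap K=\emptyset,\qquad\text{and hence }W_c=0\text{ on }K.\tag{6}$$

Indeed, take $c$ close to $(1+\eta)w_0/|w_0|$ with $\eta>0$ small.

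**Lemma 3.** *Let $F\subset\Omega$ be compact and let $P:E_n\to E_m$ be a $C^1$ mapping which vanishes on $F$. Suppose that $W_c(P'(x)g)=0$ for all $x\in F$ and $g\in\Gamma(x)$. Then there is a Lipschitzian function $u\ge0$, vanishing on $\Omega$, with*

$$u_x(g)=W_c(P'(x)g)\quad(x\in F),\qquad u_x=0\quad(x\in\Omega\setminus F).$$

*It has uniformly bounded quasidifferentials on $\Omega$.*

**Proof.** The prescribed derivatives vanish on $\Gamma(x)$, so (4) holds with $\varphi=0$. The set $\Omega\setminus F$ is a countable union of closed sets, on which (3) is trivial. For $y\in F$ and $v\in\Gamma_F(y)$ we have $P'(y)v=0$. Hence (3) holds on each closed subset of $F$ on which $P'$ has sufficiently small oscillation. Apply Theorem 1 and take the absolute value. The last assertion follows from the form of $W_c$. ∎

The following sufficient condition places no restriction on the shape of the cones across the manifolds concerned.

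**Theorem 3.** *Suppose that the set $\{x\in\Omega\mid\Gamma(x)\ne E_n\}$ is covered by countably many closed sets $F\subset\Omega$, each lying in a $C^1$ submanifold $M$ whose tangent spaces satisfy*

$$\Gamma(x)+T_xM=\Gamma(x)\qquad\forall\,x\in F.$$

*Then $\Omega$ has a regular description.*

**Proof.** Manifolds of dimension $n$ can be discarded. After subdivision each $F$ is compact, and there is a $C^1$ mapping $P:E_n\to E_m$ vanishing on $F$ such that $P'(x)$ is surjective with kernel $T_xM$ for $x\in F$. Let $R(x)$ be a continuous right inverse of $P'(x)$, and put $K(x)=\{w\mid R(x)w\in\Gamma(x)\}$. By hypothesis, $g\in\Gamma(x)$ if and only if $P'(x)g\in K(x)$.

For rational $c$, compactness of $S_c$ shows that $\{x\in F\mid S_c\cap K(x)=\emptyset\}$ is the union over $k$ of the compact sets

$$\{x\in F\mid d_\Omega(x+tR(x)w)\ge t/k\ \ \forall w\in S_c,\ 0\le t\le1/k\}.$$

Lemma 3 applies to each of them. By (6), whenever $g\notin\Gamma(x)$ one of the resulting functions has $u_x(g)>0$. Lemma 2 finishes the proof. ∎

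## 4. Geometric conditions and the case of the plane

Let $n\ge2$. A *support* of $\Omega$ is an inequality $z^{(n)}\le\psi(z')$, in some orthonormal coordinates $z=(z',z^{(n)})$, which holds on the intersection of $\Omega$ with an open set $U$. Here $\psi$ is required to be Lipschitzian and directionally differentiable on $E_{n-1}$. The support *cuts off* a direction $g$ at $x\in\Omega\cap U$ if

$$x^{(n)}=\psi(x'),\qquad g^{(n)}>\psi_{x'}(g').$$

An *obstruction* is a pair consisting of a direction $g$ and a non-empty closed set $F\subset\Omega$ such that $g\notin\Gamma(y)$ for all $y\in F$, while the points $y$ with

$$(\Gamma_F(y)+g)\cap\Gamma(y)\ne\emptyset\tag{7}$$

are dense in $F$.

**Theorem 4.** *The following statements are equivalent:*

*(a) $\Omega$ has a regular weak description;*

*(b) there is a countable family of supports such that, for every $x\in\Omega$, every $g\notin\Gamma(x)$ is cut off at $x$ by one of them.*

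*They imply that there is no obstruction. If each $\psi$ in (b) has bounded quasidifferentials, then $\Omega$ has a regular description.*

**Proof.** Assume (b). For each support take countably many smooth functions $\theta\ge0$, compactly supported in $U$, with no common zero in $U$. Lemma 2, applied to the functions $\theta(z)\max\{0,z^{(n)}-\psi(z')\}$, gives (a) and the last assertion.

Now let $h$ be a regular weak description. Take $e$ from a countable dense set of unit vectors, and coordinates in which $e$ is the last basis vector. For rational $c>0$, $r>0$ and $s_0$ put

$$F=\{x\in\Omega\mid|x^{(n)}-s_0|\le r/4,\ \ h(x+te)\ge2ct\ \text{ for }0\le t\le r\},$$

$$u(z')=\max_{|s-s_0|\le r/2}\,[\,s-h(z',s)/c\,].$$

Empty sets $F$ are ignored. The function $u$ has Lipschitz constant $1/c$. We have $z^{(n)}\le u(z')$ on $\Omega\cap U$, where $U=\{|z^{(n)}-s_0|<r/2\}$. For $x\in F$ and $|s-s_0|\le r/2$,

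$$s-h(x',s)/c\le x^{(n)}-|s-x^{(n)}|.$$

Hence $u(x')=x^{(n)}$, and every maximizer for $u(x'+tg')$ satisfies $|s-x^{(n)}|\le2t|g'|/c$. By (1), $u$ has the directional derivative

$$u_{x'}(g')=\max_{|\sigma|\le2|g'|/c}\,[\,\sigma-h_x(g',\sigma)/c\,].$$

Apply Lemma 1 to $u$ and the projection of $F$, which is closed. We obtain a support which cuts off, at all points of $F$, every $g$ with $g^{(n)}>|g'|/c$.

Given a unit vector $g\notin\Gamma(x)$, choose $c$ with $3c<h_x(g)$ and $e$ with $|e-g|<c/2$. Then $h_x(e)>2c$, so $x\in F$ for suitable $r$ and $s_0$. Moreover, $g^{(n)}>1/2>|g'|/c$. This proves (b).

Finally, fix $g$ and put $F_k=\{x\in\Omega\mid h(x+tg)\ge t/k\text{ for }0\le t\le1/k\}$. Passing to the limit as in the first part of the proof of Theorem 1 gives

$$h_y(v+g)\ge1/k\qquad\forall\,y\in F_k,\ v\in\Gamma_{F_k}(y).\tag{8}$$

If $g\notin\Gamma(y)$ throughout a non-empty closed set $F\subset\Omega$, then $F\subset\bigcup F_k$ by regularity. By Baire's theorem a non-empty relatively open part of $F$ lies in one $F_k$. On that part (8) excludes (7). ∎

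**Theorem 5.** *A non-empty closed set $\Omega\subset E_2$ has a regular description if and only if it has no obstruction.*

**Proof.** Necessity is contained in Theorem 4. A Lipschitzian function of one variable with one-sided derivatives has bounded quasidifferentials. So for sufficiency we need only verify (b).

Take $e$ from a countable dense set of unit vectors, and coordinates with $e=(0,1)$. For a positive integer $M$ and rational $r>0$ consider the closed set

$$G=\{x\in\Omega\mid z^{(2)}-x^{(2)}\le M|z^{(1)}-x^{(1)}|\ \ \forall z\in\Omega,\ |z-x|<r\}.$$

At its points $e\notin\Gamma(x)$. Call a closed set $F\subset G$ *good* if (7), with $g=e$, holds at none of its points. Closed subsets of good sets are good.

We first show that $G$ is a countable union of good sets. Let $O$ be the union of all open discs whose intersection with $G$ is covered by countably many good sets. By Lindelöf's theorem $G\cap O$ is so covered. Suppose $G\setminus O$ is non-empty. As it is not an obstruction, its intersection with some closed disc centered at one of its points is good. The center of this disc then lies in $O$, a contradiction.

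Thus $G$ is covered by countably many non-empty compact good sets $F$, each lying in the interior of a closed disc $D$ of radius $r/4$. Fix one of them and put

$$u(s)=\max_{z\in\Omega\cap D}\,[\,z^{(2)}-2M|z^{(1)}-s|\,].$$

This function has Lipschitz constant $2M$. We have $z^{(2)}\le u(z^{(1)})$ on $\Omega\cap D$, with equality on $F$. Let $A$ be the projection of $F$ onto the first axis.

Let $x=(a,u(a))\in F$, where $a$ is a limit of points of $A$ from the right. Let $\lambda$ be a limit point of $(u(s)-u(a))/(s-a)$ as $s\to a+0$ in $A$. Then $|\lambda|\le M$ and $(1,\lambda)\in\Gamma_F(x)$. Since $F$ is good, homogeneity gives $(1,\lambda')\notin\Gamma(x)$ for all $\lambda'>\lambda$. In particular $\lambda$ is unique. We claim that

$$u(a+t)\le u(a)+\lambda t+o(t)\qquad(t\to+0).\tag{9}$$

Let $x+t(p,q)$ be a maximizer for $u(a+t)$. Then $q\le M|p|$ and $q-2M|p-1|\ge-2M$, so $(p,q)$ stays bounded. Any limit point $(\bar p,\bar q)$ lies in $\Gamma(x)$. If $\bar p>0$, then $\bar q\le\lambda\bar p$. If $\bar p\le0$, then $\bar q\le M|\bar p|$. In both cases $\bar q-2M|\bar p-1|\le\lambda$, which proves (9).

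Put $\psi=u$ on $A$. On the closure of each bounded complementary interval let $\psi$ be the least concave majorant of $u$. Beyond an extreme point $a_0$ of $A$ put $\psi(s)=u(a_0)+2M|s-a_0|$. Then $\psi\ge u$, and $\psi$ has Lipschitz constant $2M$.

The right derivative of $\psi$ exists by concavity, except possibly at the points $a$ considered above. At such a point, given $\varepsilon>0$, put $\ell_\pm(s)=u(a)+(\lambda\pm\varepsilon)(s-a)$. Choose $b\in A$, $b>a$, such that $u\le\ell_+$ on $[a,b]$ and $u\ge\ell_-$ on $A\cap[a,b]$. Then $\ell_-\le\psi\le\ell_+$ on $[a,b]$, by concavity and minimality respectively. So the right derivative equals $\lambda$. Left derivatives are treated symmetrically.

We have obtained a support, with $U=\operatorname{int}D$, which cuts off at all points of $F$ every $g$ with $g^{(2)}>2M|g^{(1)}|$. Now let a unit vector $g\notin\Gamma(x)$ be given. Choose $M$ large, and then $e$ close to $g$, so that this inequality holds and the cone $\{w^{(2)}\ge M|w^{(1)}|\}$ meets $\Gamma(x)$ only at 0. Then $x\in G$ for small $r$, and (b) follows. ∎

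**Example 3.** Let $a_1,a_2,\dots$ be distinct points dense in $E_1$, let $\chi(s)=s\sin\log|s|$ with $\chi(0)=0$, and put

$$\varphi(s)=\sum_k2^{-k}[\chi(s-a_k)-\chi(-a_k)].\tag{10}$$

The graph $\Omega$ of this Lipschitzian function has a tangent line at all but countably many points. Over each $a_k$ the cone $\Gamma$ contains vectors $(1,\lambda)$ and $(1,\lambda')$ with $\lambda<\lambda'$. Hence $g=(0,1)$, $F=\Omega$ is an obstruction, and $\Omega$ has no regular description.

**Example 4.** Theorem 5 fails in $E_3$. For $s\in E_2$ let $\Phi(s)=s^{(2)}\sin\log(|s^{(2)}|/|s|)$, with $\Phi=0$ when $s^{(2)}=0$. This function is Lipschitzian and positively homogeneous. Let $\chi$ be obtained from $\Phi$ by Lemma 1 with $A=\{0\}$. Define $\varphi$ by (10), with distinct $a_k$ dense in $E_2$, and let $\Omega$ be its graph. Then $z^{(3)}-\varphi(z')$ is a regular weak description, so there is no obstruction.

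Suppose that $h$ is a regular description, and take $g=(0,0,1)$. By Baire's theorem one of the sets $F_j$ in (8) contains a relative neighborhood of a point $y$ lying over some $a_k$. The cone $\Gamma(y)$ is the graph of a function $\Psi$ which differs from $2^{-k}\Phi$ by a linear function. By (8), $h_y(v+tg)\ge t/j$ for $v\in\Gamma(y)$ and $t\ge0$.

The quotient $q(\tau)=(\Psi(1,\tau)-\Psi(1,0))/\tau$ has no limit as $\tau\to+0$. Let $\beta$ be its upper limit, and put $v=(1,0,\Psi(1,0))$, $w=(0,1,\beta)$. Then

$$\frac{\beta-q(\tau)}j\le\frac{h_y(v+\tau w)-h_y(v)}\tau\le|\beta-q(\tau)|.$$

Thus $h_y$ has no derivative at $v$ in direction $w$. This is impossible for a difference of sublinear functions.

## 5. The smallest linearizing cone

Let $n\ge1$ and let $\mu$ be a finite Borel measure on $\Omega$. We define its tangent spaces by an extremal construction like those used, for other classes of functions, in [1, 3]. For a countable family $I\subset C^1(E_n)$ put

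$$V_I(x)=\{v\mid(\nabla p(x),v)=0\ \text{ for all }p\in I\text{ with }p(x)=0\}.$$

The function $\dim V_I$ is Borel. The infimum of $\int\dim V_I\,d\mu$ is attained, namely by the union of a minimizing sequence of families. Fix a minimizing family $I$ and write $V_\mu=V_I$. Adding a function to $I$ cannot decrease the integral, so

$$\nabla p(x)\perp V_\mu(x)\quad\text{for }\mu\text{-almost all }x\in\{p=0\},\ \text{ for every }p\in C^1(E_n).\tag{11}$$

In particular, $V_\mu$ is unique up to a null set. It depends only on $\mu$.

**Theorem 6.** *Every weak description of $\Omega$ satisfies*

$$\gamma_0(x)\supset\operatorname{cl}\,(\Gamma(x)+V_\mu(x))\quad\text{for }\mu\text{-almost all }x,\tag{12}$$

*and there is a description for which equality holds $\mu$-almost everywhere. Consequently, $\Omega$ has a description which is regular $\mu$-almost everywhere if and only if $\Gamma(x)+V_\mu(x)=\Gamma(x)$ for $\mu$-almost all $x$.*

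**Proof.** Let $h$ be a weak description. By Egorov's theorem, almost all of $\Omega$ is covered by countably many compact sets $F\subset\Omega$ on which the remainder in (1) is $o(|g|)$ uniformly in $x$. On such a set the mapping $x\mapsto h_x$ is continuous, being a uniform limit of difference quotients.

Let $x_i\ne y_i$ be points of $F$ tending to $x$. Put $t_i=|y_i-x_i|$ and suppose $(y_i-x_i)/t_i\to v$. Expanding $h(y_i+t_ig)/t_i$ once at $y_i$ and once at $x_i$, we obtain $h_x(g)=h_x(g+v)$ for all $g$. By homogeneity, $h_x$ is constant on lines parallel to $v$.

For a smooth function $\theta$ with compact support put

$$\xi_\theta(x)=\int h_x(g)\nabla\theta(g)\,dg.$$

This vector field is continuous on $F$, and $(\xi_\theta(x),v)=0$ for every $v$ obtained as above. By compactness, $(\xi_\theta(x),y-x)=o(|y-x|)$ uniformly for $x,y\in F$. These are the hypotheses of Whitney's $C^1$ extension theorem [14]. It provides a $p\in C^1(E_n)$ with $p=0$ and $\nabla p=\xi_\theta$ on $F$.

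Apply (11) for a countable dense set of functions $\theta$. For almost all $x\in F$ we find that the distributional derivative of $h_x$ along every $v\in V_\mu(x)$ is zero. As $h_x$ is continuous and vanishes on $\Gamma(x)$, (12) follows.

We now construct a description with equality. For a finite collection $P=(p_1,\dots,p_m)$ of members of $I$ and a rational $c\in E_m$, $|c|>1$, put

$$B_{Pc}=\{x\in\Omega\mid P(x)=0,\ \ W_c(P'(x)g)=0\ \ \forall g\in\Gamma(x)\}.$$

This is a Borel set, since its last condition means that $W_c(P(z))=o(|z-x|)$ as $z\to x$ in $\Omega$. Up to a null set it is a countable union of compact subsets. Apply Lemma 3 to all these subsets, for all $P$ and $c$, and combine the resulting functions by Lemma 2 into a description $h$.

Let $x$ lie outside the exceptional null sets, and let $g\notin\operatorname{cl}(\Gamma(x)+V_\mu(x))$. Choose $P$ with $P(x)=0$ whose gradients at $x$ form a basis of $V_\mu(x)^\perp$. Then $P'(x)$ has kernel $V_\mu(x)$, so $P'(x)g\notin\operatorname{cl}(P'(x)\Gamma(x))$. By (6) there is a $c$ with $x\in B_{Pc}$ and $W_c(P'(x)g)>0$. Hence $h_x(g)>0$. ∎

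The next proof combines Theorem 6 with an argument from the classical theory of contingents [13, Chapter IX]. Hausdorff measure of dimension $s$ is denoted by $\mathcal H^s$.

**Theorem 7.** *Every non-empty closed set $\Omega\subset E_n$ has a description which is regular outside a set of $\mathcal H^{n-1}$-measure zero. In particular, every such set in $E_1$ has a regular description.*

**Proof.** Any description is regular outside $\Sigma=\{x\in\Omega\mid\Gamma(x)\ne E_n\}$. For rational $c\in E_n$, $|c|>1$, consider the closed sets

$$F_{ck}=\{x\in\Omega\mid W_c(z-x)=0\ \ \forall z\in\Omega,\ |z-x|<1/k\}\subset\Sigma.$$

By (6), if $g\notin\Gamma(x)$, then $x\in F_{ck}$ and $W_c(g)>0$ for some $c$ and $k$. Nearby points of $F=F_{ck}$ satisfy $|(c,z-x)|\le|z-x|$, so locally $F$ lies on a Lipschitzian graph over $c^\perp$. Hence $\mathcal H^{n-1}$ is $\sigma$-finite on $\Sigma$. Let $\mu$ be a finite measure on $\Sigma$ with the same null sets.

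A Lipschitzian function coincides with a $C^1$ function outside a set of arbitrarily small measure [5, 3.1.16]. Combined with Lebesgue's density theorem, this shows that almost every $x\in F$ lies on one of countably many $C^1$ graphs whose tangent hyperplane $T$ at $x$ satisfies

$$d_F(x+tv)=o(t)\qquad\forall\,v\in T.$$

By (11), $V_\mu(x)\subset T$ for almost all such $x$.

Let $v\in T$ and $W_c(g)>0$. If $v+g\in\Gamma(x)$, there are points $z_i=x+t_i(v+g)+o(t_i)$ in $\Omega$ and $x_i=x+t_iv+o(t_i)$ in $F$. Then $W_c(z_i-x_i)>0$ for large $i$, contrary to the definition of $F$.

Thus, for almost all $x\in\Sigma$, the complement of $\Gamma(x)$ is invariant under translations by $V_\mu(x)$. So is $\Gamma(x)$, and Theorem 6 applies. ∎

**Example 5.** For $n\ge2$ the number $n-1$ in Theorem 7 cannot be decreased. Take an even $N\ge6$ and put

$$D=\{(0,0),(2,1),(4,0),(6,0),\dots,(N-2,0)\},\qquad\Omega=\Big\{\sum_{k\ge1}N^{-k}\delta_k\ \Big|\ \delta_k\in D\Big\}.$$

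If two digit sequences first differ in place $k$, the first coordinates of the corresponding points differ by more than $N^{-k}$, and the second by less than $2N^{-k}$. So $\Gamma(x)$ contains neither of the vectors $(0,\pm1)$. If the digit $\delta$ occurs infinitely often in $x$, then $\Gamma(x)\supset D-\delta$, which does not lie on a line. Hence $\Gamma(x)$ is not a line, a half-plane or the plane. It is therefore invariant along no non-zero subspace.

Let $\mu$ be the measure under which the digits are independent and equally likely. A point with $V_\mu(x)=\{0\}$ is an isolated solution of one of countably many systems $p_1=p_2=0$. Such points form a countable set, which is $\mu$-null. By Theorem 6, every description of $\Omega$ is irregular $\mu$-almost everywhere. A disc of radius $r$ has $\mu$-measure $O(r^s)$, where $s=\log(N/2)/\log N$. So the set of irregular points has positive $\mathcal H^s$-measure.

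For a description of $\Omega\times E_{n-2}$ the same holds in every plane $E_2\times\{w\}$. By the slicing inequality [5, 2.10.25], its irregular points have positive $\mathcal H^{n-2+s}$-measure. It remains to note that $s\to1$ as $N\to\infty$.

## 6. Necessary conditions for a minimum

The necessary condition of [12, Theorem 4] is the dual form of the inequality

$$f_x(g)\ge0\qquad\forall\,g\in\gamma_0(x).\tag{13}$$

The following analogue of a theorem of Gould and Tolle [6] shows that regularity is exactly what this condition requires.

**Proposition.** *A description is regular at $x$ if and only if (13) holds for every locally Lipschitzian quasidifferentiable function $f$ which has a local minimum on $\Omega$ at $x$.*

**Proof.** At a local minimum, (1) gives $f_x\ge0$ on $\Gamma(x)$, so regularity implies (13). If $g\in\gamma_0(x)\setminus\Gamma(x)$, choose $c$ by (6) for $w_0=g$ and $K=\Gamma(x)$. The function $f(z)=-W_c(z-x)$ vanishes on $\Omega$ near $x$, while $f_x(g)<0$. ∎

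**Remark.** Theorem 2, and in the plane Theorem 5, therefore characterize the feasible sets for which some formulation of the constraints makes (13) necessary for all such objective functions at all points. By Theorem 7, for an arbitrary closed set this can be arranged at $\mathcal H^{n-1}$-almost all points. The sets in Examples 3–5 are zero sets of infinitely differentiable functions, as all closed sets are [14]. Yet no finite system of locally Lipschitzian quasidifferentiable equalities and inequalities describing them makes (13) necessary at every point.
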